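\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\title{On the Validity of Vial's Theorem on Strongly Convex Sets\\ in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Vial, a compact subset of Euclidean space that contains the ball hull of any two of its points is an intersection of balls. We study this theorem for other norms on $\R^n$. For every strictly convex norm it holds with $n$ points in place of two, and the number $n$ is optimal. For such a norm, two points suffice if and only if the unit ball is a generating set. For an arbitrary norm, $2n-1$ points suffice for sets with nonempty interior, whereas for a certain norm on $\R^3$ no finite number suffices for flat sets. This answers two questions of Jahn, Martini and Richter. We also show that Vial's theorem holds for the Lipschitz norm of a finite metric space exactly when that space embeds in a tree, which gives non-generating norms that satisfy the theorem. Consequences for distance functions are derived.
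\end{abstract}

\section{Introduction and Preliminaries}

A closed convex set can be described from inside, by segments, or from outside, by half-spaces. Strong convexity has two such descriptions as well. The inner one asks that the set contain, with any two points, their \emph{spindle}, that is, the intersection of all balls of radius $R$ containing the two points. The outer one asks that the set be an intersection of balls of radius $R$. Vial \cite[Theorem~1]{vial} proved that the two descriptions agree in Euclidean space. We refer to this equivalence as \emph{Vial's theorem}.

Both descriptions are used in the study of distance functions. Long and Nam \cite{LN} obtain strong quasiconvexity properties of the distance to an $\ell_p$-ball from those of the norm. For strongly convex sets they adopt the inner description and work with the Euclidean norm. Mart\'inez-Legaz \cite{ML} allows any norm and adopts the outer description. To pass between these settings one has to know for which norms Vial's theorem is true, and what replaces it when it is false.

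L\'angi, Nasz\'odi and Talata \cite{LNT} proved the theorem in the plane and for cubes, and showed that it fails for translates of a certain convex body in $\R^3$. More generally, it is known to hold when the unit ball is a generating set in the sense of Balashov and Polovinkin \cite{BP}; see \cite[Section~2]{MM}. Criteria for this property are due to Karasev \cite{karasev} and Ivanov \cite{ivanov}, who also found smooth examples other than ellipsoids. Jahn, Martini and Richter \cite{JMR} replaced pairs of points by sets of $k$ points. They asked whether, for each norm, the condition for some $k$ implies the conditions for all $k$, and whether the conditions for $k$ and $k+1$ points can differ for every $k$. A Carath\'eodory theorem cannot be used here: Holmsen and Karasev \cite{HK} showed that the Carath\'eodory number of hulls formed from translates of a convex body in $\R^3$ can be infinite.

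Our first aim is a form of Vial's theorem that is valid for every norm on $\R^n$. We prove that $2n-1$ points suffice for sets with nonempty interior, and that $n$ points suffice for all compact sets if the norm is strictly convex (Theorem~\ref{thm:npoints}). The number $n$ is optimal (Example~\ref{ex:lemon}). A single norm on $\R^3$ answers the first question of \cite{JMR} negatively and the second affirmatively (Theorem~\ref{thm:flat}).

Our second aim is to decide when two points suffice. For strictly convex norms, with no smoothness assumed, we show that the generating property is necessary as well as sufficient (Theorem~\ref{thm:main}). In particular, Vial's theorem is false for every $\ell_p$-norm with $1<p<\infty$, $p\neq2$ and $n\ge3$. Under a smoothness assumption we give an exact criterion for each $k$ (Theorem~\ref{thm:k}). Without strict convexity the generating property is no longer necessary, because the Lipschitz norms of tree metrics satisfy Vial's theorem (Theorem~\ref{thm:tree}).

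Section~\ref{sec2} deals with arbitrary norms, Section~\ref{sec3} with strictly convex norms, and Section~\ref{sec4} with Lipschitz norms. Section~\ref{sec5} returns to distance functions, and Section~\ref{sec6} lists what remains open.

In what follows $n\ge2$, and $\|\cdot\|$ is a norm on $\R^n$ with closed unit ball $\B$. The Euclidean norm is written $|\cdot|$. By scaling we take $R=1$, so a \emph{ball} is a translate of $\B$ unless stated otherwise. We write $\pos A$ for the convex cone generated by $A$ and $\#A$ for the cardinality of $A$. Normals are nonzero outer normals. A boundary point of a convex body is \emph{regular} if it has only one unit normal. For $u\ne0$, let $F(u)$ be the set of maximizers of $\ip{u}{\cdot}$ on $\B$. If the norm is strictly convex, then $F(u)$ consists of one point $x(u)$, which depends continuously on $u$.

\begin{definition}
The \emph{ball hull} $D(Y)$ of a nonempty set $Y$ is the intersection of all balls containing $Y$, with $D(Y)=\R^n$ if there are none. For $k\ge2$, a nonempty compact set $\Omega$ is \emph{$k$-strongly convex} if
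\[
D(Y)\subset\Omega\quad\text{whenever }Y\subset\Omega\text{ and }1\le\#Y\le k.
\]
The norm has \emph{property $(V_k)$} if every $k$-strongly convex set is an intersection of balls.
\end{definition}

Thus $2$-strong convexity is strong convexity in the sense of Vial, and $(V_2)$ is Vial's theorem. The term used in \cite{JMR} is $k$-spindle convexity. Every $k$-strongly convex set is convex, and every nonempty compact intersection of balls is $k$-strongly convex for all $k$.

\begin{definition}
The ball $\B$ is \emph{generating} if every nonempty compact intersection $\Omega$ of balls is a summand of $\B$, that is, $\Omega+C=\B$ for some compact convex set $C$.
\end{definition}

Call $y\neq0$ \emph{transversal} if no segment in $\partial\B$ is parallel to $y$. For a finite set $Z$, define the closed cone
\[
N(Z)=\{0\}\cup\{u\ne0\mid x+Z\subset\B\text{ for some }x\in F(u)\},
\]
and put $N(w)=N(\{w\})$. This cone need not be convex. If $0\ne u\in N(Z)$ and $y\in Z$, then
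\begin{equation}\label{eq:neg}
\ip uy\le0,\quad\text{with strict inequality if $y$ is transversal.}
\end{equation}

We will use three elementary facts.
\begin{itemize}
\item[(F1)] Every boundary point of a compact intersection $\Omega$ of balls lies on the boundary of a ball containing $\Omega$. This follows from the compactness of the set of centers.
\item[(F2)] If $Y$ is finite, $x\in\partial\B$ and $x+Y-z\subset\inte\B$, then $z\notin D(Y)$. Indeed, a small shift of $z-x+\B$ contains $Y$ and misses $z$.
\item[(F3)] Let $x$ be a regular point of a convex body $K$, with normal $u$. If $a_m\to0$, $a_m/|a_m|\to v$ and $\ip uv<0$, then $x+a_m\in\inte K$ for large $m$.
\end{itemize}
Besides Helly's theorem, we need the following classical results; see \cite[Chapters~1 and~2]{schneider}. Part (b) is due to Straszewicz, and part (c) to Ewald, Larman and Rogers \cite{ELR}.

\begin{theorem}\label{thm:classical}
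Let $K\subset\R^n$ be a convex body.
\begin{itemize}
\item[\rm(a)] The regular points are dense in $\partial K$.
\item[\rm(b)] Every extreme point of $K$ is a limit of exposed points.
\item[\rm(c)] The directions of segments in $\partial K$ form a null subset of the Euclidean unit sphere.
\end{itemize}
\end{theorem}

\section{The $k$-strong convexity of sets for an arbitrary norm}\label{sec2}

In this section we bound the number of points needed to recognize an intersection of balls. The first lemma shows that each extra point restricts the relevant normals to one more hyperplane.

\begin{lemma}\label{lem:pin}
Let $\Omega$ be $k$-strongly convex, and let $u$ be a normal of $\Omega$ at $0\in\Omega$. Let $Z\subset\Omega$ be a nonempty finite set of transversal vectors, and let $W\ni u$ be a subspace of codimension $j$, where $\#Z+j+1\le k$. If $j\ge1$, assume that $\Omega$ has interior points and that $0$ is regular. Then $u\in\pos(N(Z)\cap W)$.
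\end{lemma}

\begin{proof}
Take a basis $v_1,\dots,v_j$ of $W^\perp$ consisting of unit vectors, and put
\[
N'=\{u'\in N(Z)\mid \ip{u'}{v_i}\le0\text{ for all }i\}.
\]
It suffices to show that $u\in\pos N'$. Indeed, since $\ip u{v_i}=0$, all terms of a representation of $u$ as a sum of elements of $N'$ lie in $W$.

Suppose that $u\notin\pos N'$. By \eqref{eq:neg}, the unit vectors of $N'$ form a compact subset of an open half-space, so $\pos N'$ is closed. Hence there is $v$ with $\ip uv>0$ and $\ip{u'}v\le0$ on $N'$. Adding to $v$ a small positive multiple of a point of $Z$, we obtain
\begin{equation}\label{eq:sep}
\ip uv>0\quad\text{and}\quad\ip{u'}v<0\ \text{ for all }u'\in N'\setminus\{0\}.
\end{equation}
By regularity, there are $y_i^m\in\Omega\setminus\{0\}$ with $y_i^m/|y_i^m|\to v_i$. Choose $t_m\downarrow0$ with $t_m/|y_i^m|\to0$ for all $i$. The set $Y_m=Z\cup\{0,y_1^m,\dots,y_j^m\}$ has at most $k$ points, and $t_mv\notin\Omega$. So some ball $\B-x_m$ contains $Y_m$ and misses $t_mv$. Choose a unit vector $u_m$ with
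\begin{equation}\label{eq:um}
\ip{u_m}{b-x_m}<t_m\ip{u_m}v\quad\text{for all }b\in\B.
\end{equation}
Along a subsequence, $x_m\to x\in\B$ and $u_m\to u'$. Then $x+Z\subset\B$, and $x\in F(u')$ by \eqref{eq:um}. Taking $b=x_m+y_i^m$ in \eqref{eq:um} and dividing by $|y_i^m|$ gives $\ip{u'}{v_i}\le0$, so $u'\in N'$. Taking $b=x_m$ gives $\ip{u'}v\ge0$, contrary to \eqref{eq:sep}.
\end{proof}

The next lemma says that a restriction to a suitable plane is always enough.

\begin{lemma}\label{lem:plane}
Let $Z$ be finite, let $u\notin N(Z)$, and assume that $\ip uy<0$ for all $y\in Z$. Then there is a two-dimensional subspace $W\ni u$ such that $u\notin\pos(N(Z)\cap W)$.
\end{lemma}

\begin{proof}
Pick $x\in F(u)$ and then $y\in Z$ with $x+y\notin\B$. Put $L=\B\cap(\B-y)$. If $L=\emptyset$, then $N(Z)=\{0\}$ and there is nothing to prove. Otherwise, note that $x\notin L-\R_+y$, since $x+(1+t)y\in\B$ with $t\ge0$ would imply $x+y\in\B$. Separating $x$ from this closed convex set, we find $v$ with
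\[
\ip vy\ge0\quad\text{and}\quad\ip vx>\ip v{x'}\ \text{ for all }x'\in L.
\]
The first inequality shows that $v$ is not a positive multiple of $u$, and the second that it is not a nonpositive multiple. Let $W=\spn\{u,v\}$.

Suppose that $0\ne u'=au+bv\in N(Z)$ with $b\ge0$. From $\ip{u'}y\le0$ we get $a\ge0$. Then $b>0$, because $u\notin N(Z)$. It follows that $\ip{u'}x>\ip{u'}{x'}$ for all $x'\in L$. Thus $F(u')$ misses $L$, which contradicts $u'\in N(Z)$. So $b<0$ for every nonzero element of $N(Z)\cap W$, and $u$ is not a sum of such elements.
\end{proof}

Let $\ell\le n-1$ denote the largest dimension of a convex subset of $\partial\B$. The norm is strictly convex exactly when $\ell=0$.

\begin{lemma}\label{lem:helly}
Let $\Omega$ be a convex body with $D(\Omega)\ne\Omega$. After a translation of $\Omega$, the origin is a regular point of $\Omega$ with a normal $u$, and $u\notin N(Z)$ for some nonempty set $Z\subset\inte\Omega$ of at most $\ell+1$ transversal vectors.
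\end{lemma}

\begin{proof}
A segment from $\inte\Omega$ to $D(\Omega)\setminus\Omega$ crosses $\partial\Omega$ at an interior point of $D(\Omega)$. By Theorem~\ref{thm:classical}(a), some regular point of $\Omega$ lies in $\inte D(\Omega)$. Take it as the origin, and let $u$ be its normal. By Theorem~\ref{thm:classical}(c), the set $\Omega'$ of transversal vectors in $\inte\Omega$ is dense in $\Omega$.

The compact convex sets $F(u)\cap(\B-y)$, $y\in\Omega'$, have no common point. Indeed, a common point $x$ would give a ball $\B-x$ that contains $D(\Omega)$ and has $0$ on its boundary. Helly's theorem in the affine hull of $F(u)$ now provides $Z$.
\end{proof}

We can now prove the general form of Vial's theorem.

\begin{theorem}\label{thm:npoints}
Consider any norm on $\R^n$.
\begin{itemize}
\item[\rm(a)] A compact set with nonempty interior is an intersection of balls if and only if it is $(n+\ell)$-strongly convex. In particular, $2n-1$ points always suffice for such sets.
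\item[\rm(b)] If the norm is strictly convex, then it has property $(V_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Only sufficiency needs proof. Suppose that $\Omega$ is an $(n+\ell)$-strongly convex body with $D(\Omega)\neq\Omega$. Take $u$ and $Z$ from Lemma~\ref{lem:helly}, and then $W$ from Lemma~\ref{lem:plane}. Since $\#Z+(n-2)+1\le n+\ell$, Lemma~\ref{lem:pin} gives $u\in\pos(N(Z)\cap W)$, a contradiction.

(b) A singleton is an intersection of balls. If $x\ne y$, strict convexity and compactness give $\delta>0$ such that $\|(x+y)/2-c\|\le1-\delta$ whenever $x,y\in c+\B$. Thus $D(\{x,y\})$ has interior points. So every $n$-strongly convex set other than a singleton is a convex body, and (a) applies with $\ell=0$.
\end{proof}

The number $n$ in part (b) cannot be lowered.

\begin{example}\label{ex:lemon}
Let $n\ge3$, write $x=(x',x_n)$, and consider the strictly convex unit ball
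\[
\B=\{x\mid (|x'|+\tfrac14)^2+x_n^2\le1\}.
\]
Let $\Omega$ be the Euclidean ball of radius $1/8$ about $0$. The point $x(e_n)$ is a conical point of $\B$. So no translate of $\B$ containing $\Omega$ has $e_n/8$ on its boundary, and $\Omega$ is not an intersection of balls by (F1). We claim that $\Omega$ is $(n-1)$-strongly convex.

First let $|u|=1$ and $|u'|\ge1/2$, and put $\rho=1-1/(4|u'|)\ge1/2$. The point $x(u)-\rho u$ lies on the $x_n$-axis. In a plane through this axis, the disk of radius $\rho$ about that point is internally tangent to the two unit circles that bound $\B$. Hence $\B$ contains the Euclidean ball of radius $1/2$ about $x(u)-u/2$, and
\begin{equation}\label{eq:roll}
\ip ua<-|a|^2\quad\Longrightarrow\quad x(u)+a\in\inte\B.
\end{equation}

Now let $Y\subset\Omega$ have at most $n-1$ points, and suppose that $D(Y)\not\subset\Omega$. By convexity, $D(Y)$ contains a point $z$ with $1/8<|z|\le1/4$. Put $\nu=z/|z|$. For $y\in Y$, the inequality $|y|<|z|$ gives $\ip\nu{y-z}<-2|y-z|^2$. As $Y-Y$ spans at most $n-2$ dimensions, some unit vector $v$ is orthogonal to $\nu$ and to $Y-Y$. Choose its sign so that $\ip v{y-z}\le0$ on $Y$. Then both $u=\nu$ and $u=(\nu+\sqrt3\,v)/2$ satisfy
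\[
\ip u{y-z}<-|y-z|^2\quad\text{for all }y\in Y.
\]
These two vectors make the angle $\pi/3$, so one of them has $|u'|\ge1/2$. By \eqref{eq:roll} and (F2), $z\notin D(Y)$, a contradiction.
\end{example}

The assumption on the interior in part (a) cannot be dropped, even if more points are allowed. The idea of prescribing many different planar sections of one body is taken from \cite{HK}.

\begin{theorem}\label{thm:flat}
There is a norm on $\R^3$ such that, for every $m\ge3$, some compact planar set is $(m-1)$-strongly convex and not $m$-strongly convex. In particular, this norm has none of the properties $(V_k)$.
\end{theorem}

\begin{proof}
Choose smooth functions $\beta_j\colon\R\to[0,1]$, $j\ge1$, with pairwise disjoint compact supports that miss $0$, such that $\beta_j(s_j)=1$, where $s_1=-1$, $s_2=1$ and $s_j\in(0,1)$ for $j\ge3$. Choose index sets $I_m$, $m\ge3$, with $\#I_m=m$ and $I_m\cap I_{m'}=\{1,2\}$ for $m\ne m'$. For $i\in I_m$, choose smooth functions $\chi_{m,i}\colon\R\to[0,1]$ with pairwise disjoint compact supports in $(0,1)$, and points $\tau_{m,i}$ with $\chi_{m,i}(\tau_{m,i})=1$. Put
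\[
\eta(s,\tau)=\sum_{m\ge3}\varepsilon_m\sum_{i\in I_m}\chi_{m,i}(\tau)\sum_{j\in I_m\setminus\{i\}}\beta_j(s),\qquad G(s,\tau)=4-s^2-\tau^2+\eta(s,\tau).
\]
Here the numbers $\varepsilon_m\in(0,1)$ are so small that the series converges in $C^2$ and $G$ is concave. Then
\[
\B=\{(s,\tau,y)\mid |s|\le1,\ |\tau|\le1,\ -G(-s,-\tau)\le y\le G(s,\tau)\}
\]
is the unit ball of a norm. With $\zeta_m=\varepsilon_m\sum_{j\in I_m}\beta_j$, define
\[
\Omega_m=\{(s,0,y)\mid |s|\le1,\ s^2-2\le y\le2-s^2+\zeta_m(s)\}.
\]

Let $Y\subset\Omega_m$ have at most $m-1$ points. The balls $\B\pm(0,1,0)$ and $\B+(0,0,2)$ contain $\Omega_m$. Therefore $\tau=0$, $|s|\le1$ and $y\ge s^2-2$ on $D(Y)$. For some $i\in I_m$, the function $\beta_i$ vanishes at the first coordinates of all points of $Y$. The ball $\B-(0,\tau_{m,i},2-\tau_{m,i}^2)$ meets the plane $\tau=0$ in the set
\[
|s|\le1,\qquad s^2-6+2\tau_{m,i}^2\le y\le2-s^2+\zeta_m(s)-\varepsilon_m\beta_i(s),
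\]
which contains $Y$. Hence $D(Y)\subset\Omega_m$.

Next let $Y=\{(s_j,0,2-s_j^2+\varepsilon_m)\mid j\in I_m\}\subset\Omega_m$. Since $s_1=-1$ and $s_2=1$, the center of any ball containing $Y$ has first coordinate $0$. The section of this ball by the plane of $\Omega_m$ thus has upper boundary $y=b-s^2+\eta(s,\tau_0)$ for some $b$ and $\tau_0$. For every $\tau_0$ there is $j\in I_m$ with $\eta(s_j,\tau_0)=0$, so $b\ge2+\varepsilon_m$. The ball contains $(0,0,b)$, and also the midpoint $(0,0,1+\varepsilon_m)$ of two points of $Y$. Consequently $(0,0,2+\varepsilon_m)\in D(Y)\setminus\Omega_m$.
\end{proof}

Taking the product of $\B$ with a cube gives the same conclusion in every dimension $n\ge3$.

\section{Vial's theorem for strictly convex norms}\label{sec3}

Throughout this section the norm is strictly convex, so every nonzero vector is transversal. To obtain necessary conditions for $(V_k)$ we must construct $k$-strongly convex sets that are not intersections of balls. We do so by removing a small tip from a pointed intersection of balls.

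\begin{lemma}\label{lem:tip}
Let $|u_0|=1$ and $u_0\notin N(w)$. Let $U$ be a compact set of Euclidean unit vectors such that
\[
u_0\in\inte\pos U\quad\text{and}\quad x(u)+w\in\inte\B\ \text{ for all }u\in U.
\]
Let $P$ be a convex body that is an intersection of balls and has $0$ as a regular point with normal $u_0$. Suppose that the following holds for some $r>0$.
\begin{itemize}
\item[$(*)$] If $z\notin P$, $Y\subset P$, $\#Y\le k-1$, and all points of $Y\cup\{z\}$ have Euclidean norm less than $r$, then $x(u)+Y-z\subset\inte\B$ for some $u\in U$.
\end{itemize}
Then $(V_k)$ fails.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction of the set.}
Choose $\theta\in(0,1)$ with $x(u)+w/\theta\in\inte\B$ for all $u\in U$, and put
\[
M=\bigcap_{u\in U}\theta\,(\B-x(u)).
\]
Since $\theta\B=\bigcap_{\|c\|\le1-\theta}(c+\B)$, the set $M$ is an intersection of balls. Moreover, $0\in M$ and $w\in\inte M$. If $y\in M\setminus\{0\}$ and $u\in U$, then $x(u)+y$ lies strictly between the points $x(u)$ and $x(u)+y/\theta$ of $\B$. Thus
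\begin{equation}\label{eq:inside}
x(u)+y\in\inte\B\quad\text{for all }u\in U,\ y\in M\setminus\{0\}.
\end{equation}
In particular $\ip uy\le0$. As $u_0\in\inte\pos U$, there is $c>0$ with $\ip{u_0}y\le-c|y|$ on $M$. By (F3), we can fix $\rho\in(0,r/2)$ such that all $y\in M$ with $0<|y|\le\rho$ lie in $\inte P$. For $0<\varepsilon<1$, define
\[
T_\varepsilon=\{z\in M\mid |z|\le\rho,\ z\notin P+\varepsilon w\},\qquad\Omega=M\setminus T_\varepsilon.
\]
By compactness, $\sup_{z\in T_\varepsilon}|z|\to0$ as $\varepsilon\to0$. Using \eqref{eq:inside}, we may therefore fix $\varepsilon$ so small that $\Omega$ is compact, $w\in\Omega$, $\varepsilon|w|<\rho$, and
\begin{gather}
x(u)+y-z\in\inte\B\quad\text{for all }u\in U,\ z\in T_\varepsilon,\ y\in M\text{ with }|y|\ge\rho,\label{eq:far}\\
x(u_0)+(1-\varepsilon)w\notin\B.\label{eq:miss}
\end{gather}

\emph{Step 2: The set $\Omega$ is $k$-strongly convex.}
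Let $Y\subset\Omega$ have at most $k$ points. Since $D(Y)\subset M$, we only have to show that each $z\in T_\varepsilon$ lies outside $D(Y)$. The set $Y'=\{y\in Y\mid |y|<\rho\}$ is contained in $P+\varepsilon w$. If $Y'=Y$, then $D(Y)\subset P+\varepsilon w$, and so $z\notin D(Y)$. Otherwise $\#Y'\le k-1$. Applying $(*)$ to $Y'-\varepsilon w$ and $z-\varepsilon w$, we obtain $u\in U$ with $x(u)+Y'-z\subset\inte\B$. By \eqref{eq:far} the same inclusion holds for $Y$, and (F2) gives $z\notin D(Y)$.

\emph{Step 3: The set $\Omega$ is not an intersection of balls.}
Since $\varepsilon w\in\inte M$, the sets $\Omega$ and $P+\varepsilon w$ coincide near $\varepsilon w$. So $\varepsilon w$ is a regular point of $\Omega$ with normal $u_0$. A ball that contains $\Omega$ and has this point on its boundary must be $\varepsilon w-x(u_0)+\B$. By \eqref{eq:miss}, this ball misses $w\in\Omega$. The conclusion follows from (F1).
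\end{proof}

Let $\mathcal R$ be the set of all $u\ne0$ for which $x(u)$ is a regular point of $\B$.

\begin{lemma}\label{lem:regular}
Assume $(V_2)$. Let $U\subset\mathcal R$ be finite, with $x(u)+w\in\inte\B$ for all $u\in U$. Then
\[
\overline{\mathcal R}\cap\inte\pos U\subset N(w).
\]
\end{lemma}

\begin{proof}
As $N(w)$ is closed, it is enough to consider $u_0\in\mathcal R\cap\inte\pos U$. Normalize $u_0$ and the elements of $U$. By Lemma~\ref{lem:tip}, it suffices to verify $(*)$ for $k=2$ and $P=\B-x(u_0)$.

If $(*)$ fails for every $r$, there are $z_m\notin P$ and $y_m\in P$, both tending to $0$, such that $x(u)+y_m-z_m\notin\inte\B$ for all $u\in U$. Choose unit vectors $\nu_m$ with $\ip{\nu_m}{y-z_m}<0$ for all $y\in P$. Their cluster points are normals of $P$ at $0$, so $\nu_m\to u_0$. Along a subsequence, $(y_m-z_m)/|y_m-z_m|\to v$, and $\ip{u_0}v\le0$. Since $u_0\in\inte\pos U$, some $u\in U$ satisfies $\ip uv<0$. This contradicts (F3) at the regular point $x(u)$.
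\end{proof}

The lemma gives information only about limits of regular normals. We show next that in dimension at least three there are no other normals.

\begin{lemma}\label{lem:smooth}
If $n\ge3$ and $(V_2)$ holds, then every boundary point of $\B$ is regular.
\end{lemma}

\begin{proof}
Let $E$ be the set of nonzero multiples of extreme points of the dual unit ball. The set $\mathcal R$ consists of the nonzero multiples of its exposed points, so $E\subset\overline{\mathcal R}$ by Theorem~\ref{thm:classical}(b). The normals of dual norm one at a point $x\in\partial\B$ form a face of the dual ball. Hence each normal at $x$ is a sum of normals at $x$ that belong to $E$.

\smallskip
\emph{Step 1: A hyperplane $w^\perp$ spanned by elements of $E$ cannot strictly separate two normals at the same point.}
Suppose that $v_1,v_2$ are normals at $x$ with $\ip{v_1}w<0<\ip{v_2}w$. We may assume that $v_1\in E$ and, after a small perturbation of $w$, that $w^\perp$ is spanned by elements of $\mathcal R$. Put $\mathcal R^-=\{u\in\mathcal R\mid\ip uw<0\}$.

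Let $u\in\mathcal R\cap w^\perp$ and $t>0$. The point $x(u-tw)$ has a normal $e_t\in E$ with $\ip{e_t}w<0$ and $|e_t|=|u|$. Then $e_t\in\overline{\mathcal R^-}$, and $e_t\to u$ as $t\to0$ because $x(u)$ is regular. Thus $u\in\overline{\mathcal R^-}$. Since $\mathcal R=-\mathcal R$, the closure of $\pos\mathcal R^-$ contains $w^\perp$. It also contains $v_1$, so it is the half-space $\{u\mid\ip uw\le0\}$.

Consequently $v_1\in\inte\pos U$ for some finite $U\subset\mathcal R^-$. For small $s>0$, (F3) gives $x(u)+sw\in\inte\B$ for all $u\in U$. By Lemma~\ref{lem:regular}, $x+sw\in\B$. This contradicts $\ip{v_2}w>0$.

\smallskip
\emph{Step 2: If a line $\R u$ is an intersection of hyperplanes spanned by elements of $E$, then $u\in E$.}
Otherwise $u=v_1+v_2$ with linearly independent normals $v_1,v_2$ at $x(u)$. One of the hyperplanes misses $v_1$. It then strictly separates $v_1$ from $v_2$, contrary to Step~1.

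\smallskip
\emph{Step 3: Conclusion.}
Suppose that some point has linearly independent normals $e_1,e_2\in E$. Extend them to a basis $e_1,\dots,e_n$ contained in $E$, and let $a_1,\dots,a_n$ be the coordinates in this basis.

Some $u\in E$ has $a_1a_2a_3\ne0$. Indeed, if $E$ were covered by three hyperplanes, the norm would be the maximum of three seminorms with nontrivial kernels. It would agree with one of them on an open set, which contradicts strict convexity. Rescaling $u$ and $e_3$, and rescaling $e_1,e_2$ by positive factors, we may assume that $u=e_1\pm e_2+e_3+\cdots$.

If the sign is $+$, then $\spn\{u,e_3,\dots,e_n\}=\{a_1=a_2\}$ strictly separates $e_1$ from $e_2$, contrary to Step~1. Suppose that the sign is $-$. The line $\R(e_1+e_3)$ is the intersection of $\spn(\{u\}\cup\{e_j\mid j\ne1,3\})$ with the hyperplanes $\{a_j=0\}$, $j\ne1,3$. By Step~2, $e_1+e_3\in E$. In the same way, $e_3-e_2\in E$. Now
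\[
\spn\{e_1+e_3,\ e_3-e_2,\ e_4,\dots,e_n\}=\{a_1-a_2-a_3=0\}
\]
strictly separates $e_1$ from $e_2$, again contrary to Step~1.
\end{proof}

The main theorem of this section follows. Its new part is that (a) implies the other conditions; the remaining implications are included for completeness.

\begin{theorem}\label{thm:main}
For a strictly convex norm on $\R^n$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Vial's theorem holds, that is, every $2$-strongly convex set is an intersection of balls.
\item[\rm(b)] The cone $N(w)$ is convex for every $w\ne0$.
\item[\rm(c)] If $\Omega$ is $2$-strongly convex and $u$ is a normal of $\Omega$ at $p$, then $\Omega\subset p-x(u)+\B$.
\item[\rm(d)] The unit ball is generating.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $u_1,u_2\in N(w)\setminus\{0\}$ and $u_0=u_1+u_2$. By \eqref{eq:neg}, $\ip{u_0}w<0$. If $n=2$, Lemma~\ref{lem:plane} gives $u_0\in N(w)$. If $n\ge3$, then $\mathcal R=\R^n\setminus\{0\}$ by Lemma~\ref{lem:smooth}. Fix $s\in(0,1)$. By strict convexity, $x(u)+sw\in\inte\B$ for $u=u_1,u_2$, and hence for all $u$ near these two vectors. Finitely many such $u$ form a set $U$ with $u_0\in\inte\pos U$. Lemma~\ref{lem:regular} gives $x(u_0)+sw\in\B$, and we let $s\to1$.

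(b)$\Rightarrow$(c). Take $p=0$ and $w\in\Omega\setminus\{0\}$. Lemma~\ref{lem:pin} with $Z=\{w\}$ and $W=\R^n$ gives $u\in\pos N(w)=N(w)$. This means that $w\in\B-x(u)$.

(c)$\Rightarrow$(a). Every supporting half-space of $\Omega$ contains a ball that contains $\Omega$.

(c)$\Rightarrow$(d). Let $\Omega$ be a nonempty compact intersection of balls, and let $C=\{c\mid\Omega+c\subset\B\}$. By (c), the convex set $\Omega+C\subset\B$ contains every point $x(u)$. So it equals $\B$.

(d)$\Rightarrow$(b). Let $L=\B\cap(\B-w)$. If $L=\emptyset$, then $N(w)=\{0\}$. Otherwise $L+C=\B$ for some compact convex set $C$. The support function of $C$ is the difference of those of $\B$ and $L$. It is nonnegative and convex, and its zero set is $N(w)$.
\end{proof}

\begin{example}\label{ex:lp}
Vial's theorem fails for the $\ell_p$-norm whenever $n\ge3$, $1<p<\infty$ and $p\ne2$. To see this, let $q$ be the conjugate exponent. In the standard basis put $w=e_2+e_3$, and for $t\ne0$ put
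\[
u_t=e_1+t(e_2-e_3),\qquad\varphi(t)=(p-1)\|u_t\|_q^{q-1}|t|^{2-q}.
\]
Fix $t\ne0$ and $a\in\R$, and let $u=u_t-\frac{sa}2w$. Since $x(u)_i=\operatorname{sgn}(u_i)(|u_i|/\|u\|_q)^{q-1}$, Taylor's formula gives
\[
\|x(u)+sw\|_p^p=1+\frac{ps^2}{\|u_t\|_q}\bigl(\varphi(t)-a+o(1)\bigr)\quad\text{as }s\downarrow0.
\]
For small $s$, therefore, $u\in N(sw)$ if $a>\varphi(t)$, and $u\notin N(sw)$ if $a<\varphi(t)$. If all cones $N(sw)$ were convex, $\varphi$ would satisfy the convexity inequality at every triple of nonzero points. For $q>2$ this gives $\varphi(t)\le\varphi(1)$ on $(0,1)$. For $q<2$, where $\varphi(0+)=0$, it gives $\varphi(t)\le t\varphi(1)$ on $(0,1)$. Both inequalities fail near $0$.
\end{example}

For sufficiently smooth norms, the same method determines the exact number of points required.

\begin{theorem}\label{thm:k}
Let the norm be strictly convex. Assume that, for some $\rho_0>0$ and all $u$ with $|u|=1$, the Euclidean ball of radius $\rho_0$ about $x(u)-\rho_0u$ lies in $\B$. Then $(V_k)$ holds if and only if, for every $w\ne0$ and every $u\notin N(w)$, there is a subspace $W\ni u$ of codimension at most $k-2$ with $u\notin\pos(N(w)\cap W)$.
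\end{theorem}

\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:helly} and~\ref{lem:pin} with $\#Z=1$, as in Theorem~\ref{thm:npoints}.

For necessity, suppose that the condition fails for $w$ and a unit vector $u_0\notin N(w)$. Let $U_0$ be the set of unit vectors of $N(w)$. Fix $s\in(0,1)$ with $u_0\notin N(sw)$. Choose $\delta>0$ such that $x(u)+sw\in\inte\B$ on the closed $\delta$-neighborhood $U$ of $U_0$ in the Euclidean unit sphere. Since $u_0\in\pos U_0$, we have $u_0\in\inte\pos U$. By \eqref{eq:neg} and compactness, there is $\Lambda\ge1$ that bounds the sum of the coefficients in every representation of $u_0$ as a nonnegative combination of elements of $U_0$.

Let $P$ be the Euclidean ball of radius $\rho_1=\rho_0/(2\Lambda)$ about $-\rho_1u_0$. It is an intersection of balls because $\rho_1\le\rho_0$. By Lemma~\ref{lem:tip}, applied to $sw$, it remains to verify $(*)$. Choose $r\le\rho_1$ so small that $\nu=(z+\rho_1u_0)/|z+\rho_1u_0|$ satisfies $|\nu-u_0|\le\delta$ whenever $|z|<r$. Let $z$ and $Y\neq\emptyset$ be as in $(*)$. From $|y+\rho_1u_0|<|z+\rho_1u_0|<2\rho_1$ we get
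\begin{equation}\label{eq:cap}
\ip\nu{y-z}<-\frac{|y-z|^2}{4\rho_1}\quad\text{for all }y\in Y.
\end{equation}

Put $A=\spn(Y-z)$ and $V=A\cap\nu^\perp$, so that $\dim V\le k-2$. Let $O$ be a rotation that takes $u_0$ to $\nu$ and moves unit vectors by at most $\delta$. Use our assumption for $W=(O^{-1}V)^\perp$ and apply $O$. This gives
\[
\nu=\sum_i\lambda_iu_i,\qquad u_i\in U\cap V^\perp,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le\Lambda.
\]
As a functional on $A$, each $u_i$ equals $t_i\nu$ for some $t_i\in\R$, and $\sum_i\lambda_it_i=1$. Hence $t_i\ge1/\Lambda$ for some $i$. By \eqref{eq:cap}, $\ip{u_i}{y-z}<-|y-z|^2/(2\rho_0)$ on $Y$. This says that $|y-z+\rho_0u_i|<\rho_0$, so $x(u_i)+Y-z\subset\inte\B$.
\end{proof}

\section{Vial's theorem for Lipschitz norms}\label{sec4}

Theorem~\ref{thm:main} suggests that $(V_2)$ might be equivalent to the generating property for all norms. In this section we show that it is not.

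Let $(T,d)$ be a metric space with $n+1$ points. On the $n$-dimensional space of real functions on $T$ modulo constants, consider the \emph{Lipschitz norm}
\[
\|x\|=\max_{i\ne j}\frac{x_i-x_j}{d_{ij}}.
\]
Recall that $T$ embeds isometrically in a weighted tree if and only if
\begin{equation}\label{eq:four}
d_{il}+d_{kj}\le\max\{d_{ij}+d_{kl},\ d_{ik}+d_{lj}\}\quad\text{for all }i,j,k,l\in T;
\end{equation}
see \cite{buneman}.

\begin{theorem}\label{thm:tree}
The Lipschitz norm has property $(V_2)$ if and only if $T$ embeds isometrically in a weighted tree. In that case every $2$-strongly convex set is an intersection of $n+1$ balls.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\Omega$ be $2$-strongly convex, regarded as a set of functions that is invariant under adding constants. Put $m_{ij}=\max_{x\in\Omega}(x_i-x_j)$. Balls are closed under pointwise maxima and minima, and hence so is $\Omega$. This implies
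\begin{equation}\label{eq:poly}
\Omega=\{z\mid z_i-z_j\le m_{ij}\text{ for all }i,j\}.
\end{equation}
Indeed, for $z$ in the right-hand side there are $x^{ij}\in\Omega$ with $x^{ij}_i=z_i$ and $x^{ij}_j\le z_j$, and then $z=\max_i\min_jx^{ij}$.

We claim that $g=d-m$ satisfies the triangle inequality, that is,
\begin{equation}\label{eq:tri}
m_{ik}+m_{kj}-m_{ij}\le d_{ik}+d_{kj}-d_{ij}.
\end{equation}
For $i=j$ this holds because any two points of $\Omega$ lie in a ball. Let $i\ne j$. By \eqref{eq:poly} and the triangle inequality for $m$, the functions $x_l=m_{lj}$ and $y_l=m_{ij}-m_{il}$ belong to $\Omega$. Both maximize $z_i-z_j$ there. The difference $f=x-y$ vanishes at $i$, and $f_k$ is the left-hand side of \eqref{eq:tri}. We have
\[
D(\{x,y\})=\{z\mid z_a-z_b\le s_{ab}\text{ for all }a,b\},\qquad s_{ab}=\min_c\,(d_{ab}+c_a-c_b),
\]
where $c$ runs over the centers of balls containing $x$ and $y$. Let $p=(x+y)/2$, and call a pair $(a,b)$ \emph{tight} if $p_a-p_b=s_{ab}$. Some chain of tight pairs leads from $i$ to $j$. Otherwise we could slightly increase $p$ on the set of points reachable from $i$, and obtain $z\in D(\{x,y\})\subset\Omega$ with $z_i-z_j>m_{ij}$.

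Let $(a,b)$ be tight, with minimizing center $c$. The $1$-Lipschitz functions $x-c$ and $y-c$ then both drop by exactly $d_{ab}$ from $a$ to $b$. It follows that
\[
f_a=f_b\quad\text{and}\quad f_k-f_b\le d_{ak}+d_{kb}-d_{ab}.
\]
In particular, $f$ vanishes along the chain. The last right-hand side is twice the distance from $k$ to the arc $[a,b]$ of the tree. The arcs of the chain cover the arc $[i,j]$, so \eqref{eq:tri} follows.

For each $j$, the ball with center $(-g_{lj})_{l\in T}$ is given by the inequalities $z_a-z_b\le d_{ab}-g_{aj}+g_{bj}$. By \eqref{eq:tri} the right-hand side is at least $m_{ab}$, with equality for $b=j$. So $\Omega$ is the intersection of these $n+1$ balls.

\smallskip
\emph{Necessity.} We first show that, for any norm with $(V_2)$, every facet $F=F(u)$ of $\B$ is centrally symmetric. For $x,y\in F$ we have $D(\{x,y\})\subset\B\cap(x+y+\B)\subset F$. So $F$ is an intersection of balls. Take a relative interior point $p$ of $F$, and balls containing $F$ that miss $p-tu$. Letting $t\downarrow0$, we get a ball containing $F$ that has a normal $u'$ at $p$ with $\ip{u'}u\le0$. Since $u'$ is orthogonal to $F-F$, it is a negative multiple of $u$. Thus $F$ lies in a translate of $F(-u)=-F$, and equality holds by comparison of volumes.

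Suppose now that \eqref{eq:four} fails for $i,j,k,l$. Call two distinct points $a,b$ \emph{adjacent} if $d_{ac}+d_{cb}>d_{ab}$ for all other $c$. Join $i$ to $j$ by a chain of adjacent pairs of total length $d_{ij}$. The function $c\mapsto d_{cl}-d_{ck}$ is larger at $i$ than at $j$, so it decreases strictly at some step $(a,b)$ of the chain. For this step,
\[
d_{al}+d_{kb}-d_{ab}\ge d_{il}+d_{kj}-d_{ij}>d_{kl}.
\]
Thus $S_1=d_{al}+d_{kb}$ and $S_2=d_{ak}+d_{lb}$ satisfy $S_1>S_2$ and $S_1>d_{ab}+d_{kl}$.

Every other path from $a$ to $b$ is longer than $d_{ab}$. So the inequality $x_a-x_b\le d_{ab}$ is not implied by the other inequalities defining $\B$, and it defines a facet $F$. Normalize functions by $x_b=0$. Then $F$ has the greatest element $\overline x_c=d_{cb}$ and the least element $\underline x_c=d_{ab}-d_{ac}$. Its central symmetry reverses order, so it is the map $x\mapsto\overline x+\underline x-x$. The function $x_c=\min\{\overline x_c,\ \underline x_k+d_{ck}\}$ belongs to $F$, and $x_l-x_k=\min\{S_2-d_{ab},\ d_{kl}\}$. Its reflection $y\in F$ satisfies
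\[
y_k-y_l=S_1-S_2+x_l-x_k=\min\{S_1-d_{ab},\ d_{kl}+S_1-S_2\}>d_{kl},
\]
which is impossible.
\end{proof}

\begin{example}\label{ex:rhombic}
Let $n\ge3$ and $d_{ij}=1$ for all $i\ne j$. This is the metric on the leaves of a star, and $\|x\|=\max x-\min x$. For $n=3$ the unit ball is a rhombic dodecahedron. By Theorem~\ref{thm:tree}, Vial's theorem holds for this norm.

However, $\B$ is not generating. The segment $\Omega=[0,(e_1+e_2)/2]$ has the form \eqref{eq:poly} with $g_{ij}\in\{1/2,1\}$ for $i\ne j$. So \eqref{eq:tri} holds, and $\Omega$ is an intersection of balls. Choose $u$ with nonzero coordinates, $\sum_iu_i=0$ and $u_1=-u_2$. This functional is constant on $\Omega$, while its only maximizer on $\B$ is the indicator function of $\{i\mid u_i>0\}$. Hence $\Omega$ is not a summand of $\B$.
\end{example}

\section{Distance functions to strongly convex sets}\label{sec5}

Let $d_\Omega$ be the distance to $\Omega$ in the given norm. Outside a ball, the distance to that ball is a shifted norm, and this is how \cite{LN} transfers properties of norms to distance functions. Theorem~\ref{thm:main} determines when such a representation extends to all strongly convex sets.

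\begin{corollary}\label{cor:dist}
For a strictly convex norm, the formula
\begin{equation}\label{eq:formula}
d_\Omega(x)=\max\{\|x-c\|-1\mid \Omega\subset c+\B\}\quad\text{for all }x\notin\Omega
\end{equation}
holds for every $2$-strongly convex set $\Omega$ if and only if $\B$ is generating.
\end{corollary}

\begin{proof}
If \eqref{eq:formula} holds, each $x\notin\Omega$ is missed by a ball containing $\Omega$. So $(V_2)$ holds and $\B$ is generating.

Conversely, let $\B$ be generating. The inequality $\ge$ in \eqref{eq:formula} is clear. Let $p\in\Omega$ be nearest to $x$, and put $r=\|x-p\|$. Separating $\Omega$ from $x+r\B$ gives a normal $u$ of $\Omega$ at $p$ with $x-p=r\,x(u)$. By Theorem~\ref{thm:main}(c), the point $c=p-x(u)$ satisfies $\Omega\subset c+\B$, and $\|x-c\|=1+r$.
\end{proof}

By Example~\ref{ex:lp}, formula \eqref{eq:formula} is unavailable for the $\ell_p$-norms with $1<p<2$ and $n\ge3$. Strong quasiconvexity nevertheless survives. Recall that $f$ is \emph{$\sigma$-strongly quasiconvex} on a convex set if
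\begin{equation}\label{eq:sqc}
f(x_\lambda)\le\max\{f(x_0),f(x_1)\}-\frac\sigma2\lambda(1-\lambda)|x_0-x_1|^2
\end{equation}
for all $x_0,x_1$ in the set and all $\lambda\in(0,1)$, where $x_\lambda=(1-\lambda)x_0+\lambda x_1$. For $1<p\le2$, the $\ell_p$-norm has this property on its unit ball for some $\sigma>0$ \cite[Example~3.8]{NS}.

\begin{proposition}\label{prop:dist}
Suppose that the norm is $\sigma$-strongly quasiconvex on $\B$, and let $\Omega$ be $2$-strongly convex. If $r=\max\{d_\Omega(x_0),d_\Omega(x_1)\}>0$, then
\[
d_\Omega(x_\lambda)\le\max\Bigl\{0,\ r-\frac{\sigma}{2(1+r)}\lambda(1-\lambda)|x_0-x_1|^2\Bigr\}\quad\text{for all }\lambda\in(0,1).
\]
Hence $d_\Omega$ is $\frac\sigma{1+\bar r}$-strongly quasiconvex on every convex subset of $\{0<d_\Omega\le\bar r\}$.
\end{proposition}

\begin{proof}
Write $x_i=p_i+a_i$ with $p_i\in\Omega$ and $\|a_i\|\le r$, and put $\kappa=\frac\sigma2\lambda(1-\lambda)$. By \eqref{eq:sqc}, every ball containing $p_0$ and $p_1$ contains $p_\lambda+\kappa|p_0-p_1|^2\B$. So does $\Omega$. By scaling, $\|a_\lambda\|\le r-\kappa|a_0-a_1|^2/r$. Therefore
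\[
d_\Omega(x_\lambda)\le\max\bigl\{0,\ r-\kappa\bigl(|p_0-p_1|^2+|a_0-a_1|^2/r\bigr)\bigr\}.
\]
By the Cauchy--Schwarz inequality, the sum in parentheses is at least $|x_0-x_1|^2/(1+r)$.
\end{proof}

\begin{remark}
Let $S$ be a sphere disjoint from $\Omega$, of Euclidean diameter $\Delta$, with $0<\delta\le d_\Omega\le\bar r$ on $S$. Proposition~\ref{prop:dist} gives \eqref{eq:sqc} for $f=d_\Omega$ and all $x_0,x_1\in S$, with the constant $\min\{\sigma/(1+\bar r),\,8\delta/\Delta^2\}$. Thus the hypothesis on the metric projection in \cite[Theorem~3.9]{LN} is not needed.
\end{remark}

\section{Conclusions}\label{sec6}

For strictly convex norms, the inner and outer descriptions of strong convexity always agree when $n$ points are used, and they agree for two points exactly when the unit ball is generating. This covers every norm that is strongly quasiconvex on its unit ball.

Two questions about norms with flat faces are not settled here. The optimal number of points that works for all norms on $\R^n$ and all sets with nonempty interior lies between $n$ and $2n-1$, and we do not know its value. We also have no description of all norms with property $(V_2)$. By Example~\ref{ex:rhombic}, any such description must include norms whose unit ball is not generating.

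\end{document}
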